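# A Short Proof that Perturbed Asynchronous Stochastic Gradient Descent Reaches Second Order Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Wang, Shen and Zhao states that perturbed asynchronous stochastic gradient descent (ASGD) with bounded delays visits an $\epsilon$-second order stationary point, with high probability, within $d/\epsilon^4$ iterations up to constants and logarithms. Their argument rests on an instability theory for linear systems with time delay. We give a short, self-contained proof in which no such system appears. Stale gradients are treated as a bias, and one descent inequality shows that the gradient and the bias are both small on most blocks of iterations. On such a block the bias is too weak to cancel the injected noise, so escape from a saddle point follows from the bounded density of a single Gaussian variable. All constants are explicit, the delays may depend on the past of the run, and the delay bound enters the leading term only through a logarithm.

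**Keywords:** non-convex optimization, asynchronous algorithms, saddle points, stochastic gradient descent, anti-concentration

## 1. Introduction

In asynchronous training, workers compute stochastic gradients without waiting for one another. A gradient may then be up to $T$ iterations old when it is applied. Lian et al. (2015) showed that the method still finds points with small gradient when the objective is non-convex. Such points may be saddle points, so one also wants the Hessian to be nearly positive semidefinite.

Wang et al. (2019) gave this guarantee for ASGD with Gaussian perturbations. They couple two runs near a saddle point and expand their difference in the fundamental solution of a linear delay equation. A Razumikhin-type theorem bounds the growth of that solution, and matrix exponential moments with a multivariate trace inequality control the nonlinear error. They also need the gradients to be small for $2T$ steps before each escape, because stale updates can carry the iterate back.

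This leaves two questions.

1) Does the saddle point analysis need to model the delay at all?
2) Can the error terms in that analysis be controlled by their first two moments alone?

We show that the delay need not be modelled and that two moments suffice.

### 1.1 Our Contribution

We prove Theorem 1 of Wang et al. (2019) for the same algorithm and under the same assumptions, using none of their lemmas. The simplifications are these.

- **The delay is used in one inequality.** It bounds the total squared bias by the total squared length of the steps. Delay equations, Razumikhin theory and the waiting period are not needed.
- **No second run is coupled to the first.** Near a saddle point the iterate is a Gaussian term, plus an independent term, plus a remainder. Only the mean norm of the remainder is needed, so no vector or matrix tail bound enters this step.
- **The blocks are fixed in advance.** We never ask the function value to decrease across an individual escape. The final step is a count of blocks, without stopping times.

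### 1.2 Related Works

The closest work is Wang et al. (2019). Its later version (Wang et al., 2020) adds the assumption that the stochastic gradients are Lipschitz and studies almost dimension-free rates. That version keeps the coupling, the trace inequality and the Razumikhin theorem. We do not treat its additional assumption here. Second order guarantees for other asynchronous methods appear in Vlaski et al. (2020) and Bornstein et al. (2022).

Viewing staleness as a perturbation is standard in first order analysis (Lian et al., 2015; Mani et al., 2017), and our descent lemma is a high probability form of that argument.

For saddle points, Ge et al. (2015) compare the iterates with those of a quadratic model, and Jin et al. (2017) introduce coupled runs. From Jin et al. (2019) we take three things: localization by small gradients, the scale $r\asymp\sqrt d\,s$, and the comparison of Hessian and sampling errors with the amplified Gaussian noise. Exit from a ball is the escape criterion in Yin et al. (2019) and Fang et al. (2019). The idea that a perturbation can overpower an inexact gradient is used by Yin et al. (2019) for Byzantine errors and by Avdiukhin and Yaroslavtsev (2021) for compression errors. What we add is the decomposition and first moment argument in Theorem 5, and the observation that staleness meets its hypothesis on most blocks.

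### 1.3 Structure of This Paper

Section 2 states the theorem and Section 3 records the properties of the noise. The proof is in Section 4, with the arithmetic for the parameters in Appendix A. Section 5 and Appendix B discuss the delay and the logarithms, and are not needed for the proof. Section 6 concludes.

## 2. Main Results

We minimize a twice differentiable function $f:\mathbb R^d\to\mathbb R$ from a point $x_0$ with $\Delta=f(x_0)-\inf f<\infty$.

**Algorithm 1: Perturbed ASGD (Wang et al., 2019).** At time $t$ the master collects $M$ stochastic gradients, evaluated by the workers at possibly stale iterates, and sets

$$
x_{t+1}=x_t-\eta\Big(\sum_{i=1}^M G(x_{t-\tau_{t,i}},\theta_{t,i})+M\zeta_t\Big),\qquad \zeta_t\sim N\big(0,(r^2/d)I\big).
$$

The delays satisfy $0\le\tau_{t,i}\le\min\{T,t\}$. As usual, each update uses fresh randomness. Formally, there is a filtration $(\mathcal F_t)$ such that $x_t$ and $\tau_{t,i}$ are $\mathcal F_t$-measurable, while $\theta_{t,i}$ and $\zeta_t$ are $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. The delays are otherwise arbitrary.

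The assumptions involve constants $L,\rho,s>0$.

**Assumption 1.** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

**Assumption 2.** $\|\nabla^2 f(x)-\nabla^2 f(y)\|\le\rho\|x-y\|$ for all $x,y$.

**Assumption 3.** For all $x$ and all $z\ge0$,

$$
\mathbb E\,G(x,\theta)=\nabla f(x),\qquad P\big(\|G(x,\theta)-\nabla f(x)\|\ge z\big)\le 2e^{-z^2/(2s^2)}.
$$

Given $\epsilon_1,\epsilon_2>0$, choose any $r\ge200\sqrt d\,s$ and put

$$
\gamma=\tfrac12\min\{\sqrt{\rho\epsilon_2},\,L\},\qquad
\ell=100+4\log_2\frac{d(T+1)L}{\gamma},\qquad
Q=\frac{\ell L}{\gamma},
$$

$$
\epsilon=\min\Big\{\epsilon_1,\ \frac{\gamma^2}{300\rho\ell^2},\ r\Big\},\qquad
n=\Big\lceil \frac{3600\,Qr^2}{\epsilon^2}+10^7dT^2Q^2\Big\rceil,\qquad
\eta=\frac{Q}{nML}. \tag{1}
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, and run Algorithm 1 with these values of $r$ and $\eta$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, some $t<K$ satisfies*

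$$
\|\nabla f(x_t)\|^2\le\epsilon_1^2\qquad\text{and}\qquad\lambda_{\min}(\nabla^2f(x_t))\ge-\sqrt{\rho\epsilon_2}, \tag{2}
$$

*where*

$$
K=O\left(\Big(\frac{L\Delta}{\epsilon^2}+Q\ln\frac3\delta\Big)\Big(\frac{r^2}{\epsilon^2}+dT^2Q\Big)\right) \tag{3}
$$

*and $O$ hides only an absolute constant.*

**Remark 2.1.** Take $r=200\sqrt d\,s$. For small tolerances, $\epsilon=\min\{\epsilon_1,\epsilon_2/(1200\ell^2)\}$, the learning rate is $\eta\asymp\epsilon^2/(MLds^2)$, and the leading term of (3) is

$$
\frac{L\Delta}{\epsilon^2}\cdot\frac{ds^2}{\epsilon^2}.
$$

This is the rate $O(\frac1{\epsilon^2}\frac d{\epsilon^2})$ of Wang et al. (2019), whose $\epsilon$ we read as $\min\{\epsilon_1,\epsilon_2\}$. Their $O$ suppresses the problem constants, $T$, $\delta$ and logarithms. For example, their radius $r\sim O(\sqrt d\,s)$ contains a factor $\sqrt{\log d}$. Section 5 compares the explicit bounds and shows that a logarithm is unavoidable.

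## 3. Preliminaries

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\sigma=3r$. The sampling noise and the total noise are

$$
\xi_t=\frac1M\sum_{i=1}^M\big(G(x_{t-\tau_{t,i}},\theta_{t,i})-\nabla f(x_{t-\tau_{t,i}})\big),\qquad w_t=\xi_t+\zeta_t .
$$

Both have conditional mean zero. The next lemma is standard; the argument for its last part follows Lan et al. (2012).

**Lemma 2.** *For every $\mathcal F_t$-measurable vector $u$,*

$$
\mathbb E_t\|\xi_t\|^2\le4s^2,\qquad
\mathbb E_t\,e^{\|w_t\|^2/\sigma^2}\le2,\qquad
\mathbb E_t\,e^{\langle u,w_t\rangle}\le e^{\sigma^2\|u\|^2}.
$$

*In particular, $\mathbb E_t\|w_t\|^2\le\sigma^2$.*

**Proof.** Let $\xi$ be one of the $M$ sampling errors. Integrating its tail gives $\mathbb E_t\|\xi\|^2\le4s^2$. Since $r^2\ge6s^2$, it also gives $\mathbb E_te^{\|\xi\|^2/r^2}\le1+\int_0^\infty 2e^{z-3z}\,dz=2$. By convexity, both bounds hold for the average $\xi_t$.

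For the Gaussian, $\mathbb Ee^{\|\zeta_t\|^2/(4r^2)}=(1-\frac1{2d})^{-d/2}\le\sqrt2$. The second claim follows by applying the increasing convex function $z\mapsto e^{z^2}$, $z\ge0$, to

$$
\frac{\|w_t\|}{\sigma}\le\frac13\cdot\frac{\|\xi_t\|}{r}+\frac23\cdot\frac{\|\zeta_t\|}{2r}.
$$

If $\sigma\|u\|\le1$, then $e^z\le z+e^{z^2}$ and Jensen's inequality give $\mathbb E_te^{\langle u,w_t\rangle}\le2^{\sigma^2\|u\|^2}$. If $\sigma\|u\|>1$, then $2\langle u,w_t\rangle\le\sigma^2\|u\|^2+\|w_t\|^2/\sigma^2$ gives $\mathbb E_te^{\langle u,w_t\rangle}\le\sqrt2\,e^{\sigma^2\|u\|^2/2}$. Each bound is at most $e^{\sigma^2\|u\|^2}$. ∎

**Lemma 3** (Doob's maximal inequality; Doob, 1953). *If $X_1,\dots,X_n$ are square integrable martingale differences in $\mathbb R^d$ and $z>0$, then*

$$
P\Big(\max_{t\le n}\Big\|\sum_{j\le t}X_j\Big\|\ge z\Big)\le z^{-2}\sum_{j\le n}\mathbb E\|X_j\|^2 .
$$

## 4. Proof of the Main Theorem

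### 4.1 Notation

Let $h=M\eta$ and $g_t=\nabla f(x_t)$. Algorithm 1 is SGD with a bias $b_t$:

$$
x_{t+1}=x_t-h(g_t+b_t+w_t),\qquad b_t=\frac1M\sum_{i=1}^M\nabla f(x_{t-\tau_{t,i}})-g_t. \tag{4}
$$

Set

$$
\nu=\frac r{\sqrt d},\qquad S=3nh\epsilon,\qquad \iota=\ln\frac3\delta,\qquad
N=\Big\lceil\frac{100\Delta}{nh\epsilon^2}+8\iota\Big\rceil,\qquad K=Nn .
$$

Since $nhL=Q$, this $K$ satisfies (3). The choices (1) give the following conditions, which are checked in Appendix A.

- **(a)** $hL\le\epsilon^2/(400\sigma^2)\le1/400$ and $n\epsilon^2\ge400\sigma^2$.
- **(b)** $nd(hLT)^2\le10^{-7}$ and $(hLT)^2\le hL/2$.
- **(c)** $nh\rho S\le1/100$ and $\rho S\le\gamma$.
- **(d)** $100S\le h\nu\sqrt n\,(1+h\gamma)^{(n-1)/2}$.

### 4.2 Sketch of the Proof

Cut the run into $N$ blocks of length $n$. By Theorem 4, three quarters of the blocks have small gradients and small bias. Unless its noise is unusually large, such a block stays within distance $S$ of its starting point. By Theorem 5, this has probability at most $2/5$ if the starting point has curvature at most $-\gamma$. Hence one of these blocks starts at curvature above $-\gamma$, and that block contains the desired point.

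### 4.3 Descent Lemma

**Theorem 4.** *With probability at least $1-2e^{-\iota}$,*

$$
\sum_{t<K}\|g_t\|^2\le\frac N8\,n\epsilon^2\qquad\text{and}\qquad\sum_{t<K}\|b_t\|^2\le\frac N8\Big(\frac\nu{100}\Big)^2 .
$$

**Proof.** Let $\Sigma_g,\Sigma_b,\Sigma_w$ and $\Sigma$ be the sums over $t<K$ of the squared norms of $g_t$, $b_t$, $w_t$ and $g_t+b_t+w_t$. The only use of the delay bound is

$$
\|b_t\|\le L\sum_{j=\max\{t-T,0\}}^{t-1}\|x_{j+1}-x_j\|. \tag{5}
$$

Square (5), apply Cauchy–Schwarz, and sum over $t$. Each step is counted at most $T$ times, so $\Sigma_b\le(hLT)^2\Sigma$. Combining this with (a), (b) and $\Sigma\le3(\Sigma_g+\Sigma_b+\Sigma_w)$ gives

$$
\Sigma_b\le(hLT)^2\,\Sigma\le\frac{hL}2\,\Sigma,\qquad \Sigma\le4(\Sigma_g+\Sigma_w). \tag{6}
$$

Let $X=-\sum_{t<K}\langle g_t,w_t\rangle$. Applying Lemma 2 at each step, with $u=-g_t/(4\sigma^2)$, gives

$$
\mathbb E\,e^{(X-\Sigma_g/4)/(4\sigma^2)}\le1,\qquad \mathbb E\,e^{\Sigma_w/\sigma^2}\le2^K .
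$$

By Markov's inequality, outside an event of probability at most $e^{-\iota}+(2/e)^K\le2e^{-\iota}$,

$$
X\le\Sigma_g/4+4\sigma^2\iota,\qquad \Sigma_w\le K\sigma^2. \tag{7}
$$

Assume (7). Sum the inequality $f(x_{t+1})\le f(x_t)+\langle g_t,x_{t+1}-x_t\rangle+\frac L2\|x_{t+1}-x_t\|^2$ over $t<K$, and use $-\langle g_t,b_t\rangle\le\|g_t\|^2/4+\|b_t\|^2$. This yields

$$
\Sigma_g\le\frac\Delta h+\frac{\Sigma_g}4+X+\Sigma_b+\frac{hL}2\Sigma .
$$

By (6), (7) and (a), the last two terms total at most $4hL(\Sigma_g+\Sigma_w)\le\Sigma_g/4+K\epsilon^2/100$. Substituting the bound on $X$ and rearranging,

$$
\Sigma_g\le\frac{4\Delta}h+16\sigma^2\iota+\frac{K\epsilon^2}{25}\le\Big(\frac1{25}+\frac1{200}+\frac1{25}\Big)K\epsilon^2\le\frac{K\epsilon^2}8 .
$$

Here we used $K\ge100\Delta/(h\epsilon^2)$ and $K\ge8\iota n\ge3200\,\iota\sigma^2/\epsilon^2$. Finally, (6), (7), (b) and $\epsilon\le\sigma$ give

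$$
\Sigma_b\le5(hLT)^2K\sigma^2=45\,nd(hLT)^2N\nu^2\le\frac N8\Big(\frac\nu{100}\Big)^2. \qquad∎
$$

### 4.4 Escaping Saddle Points

For a fixed time $k$, let $E_k$ be the event that the next $n$ steps stay near $x_k$ and have small bias:

$$
E_k=\Big\{\max_{0\le t\le n}\|x_{k+t}-x_k\|\le S,\quad \sum_{t<n}\|b_{k+t}\|^2\le\Big(\frac\nu{100}\Big)^2\Big\}.
$$

**Theorem 5.** *If $\lambda_{\min}(\nabla^2f(x_k))\le-\gamma$, then $P(E_k\mid\mathcal F_k)\le2/5$.*

**Proof.** Condition on $\mathcal F_k$ throughout. Shift time and space so that $k=0$ and $x_k=0$, and write $E=E_k$.

Let $H=\nabla^2f(0)$, and let $v$ be a unit eigenvector for its smallest eigenvalue. Put $A=I-hH$ and $a=1-h\lambda_{\min}(H)\ge1+h\gamma$. Then $Av=av$, and $\|A\|=a$ because $hL\le1$. Let $\Pi$ be the projection onto the ball $\{\|x\|\le S\}$, and define

$$
R(x)=\nabla f(\Pi x)-H\,\Pi x .
$$

On this ball $\|\nabla^2f-H\|\le\rho S$, and $\Pi$ is nonexpansive. Thus $R$ is $\rho S$-Lipschitz on all of $\mathbb R^d$. On $E$, for $t<n$, the update (4) reads

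$$
x_{t+1}=Ax_t-h\big(R(x_t)+b_t+\xi_t+\zeta_t\big).
$$

*Step 1: two independent terms.* Split $\zeta_t=\alpha_tv+\zeta_t^\perp$ with $\zeta_t^\perp\perp v$. Starting from $p_0=0$ and $y_0=0$, define on the whole probability space

$$
p_{t+1}=ap_t-h\alpha_t,\qquad y_{t+1}=Ay_t-h\big(R(y_t)+\zeta_t^\perp\big).
$$

The Gaussian sequences $(\alpha_t)$ and $(\zeta^\perp_t)$ are independent, so $p_n$ and $y_n$ are independent. Moreover,

$$
p_t\sim N(0,\beta_t^2),\qquad \beta_t^2=h^2\nu^2\sum_{j<t}a^{2j}.
$$

This formula shows that $a^{t-1-j}\beta_j\le\beta_t$ for $j<t$. By the AM–GM inequality and (d), it also gives $\beta_n\ge h\nu\sqrt n\,a^{(n-1)/2}\ge100S$.

*Step 2: the remainder is small in mean.* Let $u_t=x_t-y_t-p_tv$. Subtracting the recursions and unrolling gives, on $E$,

$$
u_t=-h\sum_{j<t}A^{t-1-j}\Big(\big[R(x_j)-R(y_j)\big]+b_j+\xi_j\Big). \tag{8}
$$

We claim that

$$
\mathbb E\big[\|u_t\|\mathbf 1_E\big]\le\beta_t/25\qquad(0\le t\le n). \tag{9}
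$$

This is clear for $t=0$. Suppose it holds for all $j<t$. Then $\mathbb E[\|x_j-y_j\|\mathbf 1_E]\le\mathbb E|p_j|+\beta_j/25\le2\beta_j$. We bound the contributions of the three sums in (8) to the left side of (9).

- By (c), the terms in $R$ contribute at most
$$
h\rho S\sum_{j<t}a^{t-1-j}\,2\beta_j\le2nh\rho S\,\beta_t\le\beta_t/50 .
$$
- By Cauchy–Schwarz, the bias sum has norm at most $(\beta_t/\nu)\big(\sum_{j<t}\|b_j\|^2\big)^{1/2}$. On $E$ this is at most $\beta_t/100$.
- For the sampling noise, first drop the factor $\mathbf 1_E$. Martingale differences are orthogonal, so Lemma 2 bounds the root mean square of this sum by $2s\beta_t/\nu\le\beta_t/100$.

The three bounds add up to $\beta_t/25$, which proves (9).

*Step 3: anti-concentration.* Let $Z=p_n+\langle v,y_n\rangle=\langle v,x_n-u_n\rangle$. By the first expression and independence, $Z$ has density at most $1/(\sqrt{2\pi}\,\beta_n)$. By the second expression and (9),

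$$
\mathbb E\big[|Z|\mathbf 1_E\big]\le S+\beta_n/25\le\beta_n/20 .
$$

Therefore

$$
P(E)\le P\big(|Z|\le\beta_n/4\big)+\frac4{\beta_n}\,\mathbb E\big[|Z|\mathbf 1_E\big]\le\frac1{2\sqrt{2\pi}}+\frac15<\frac25. \qquad∎
$$

### 4.5 Proof of Theorem 1

**Definition 1.** The *blocks* are the sets $\{k,\dots,k+n-1\}$ for $k=0,n,\dots,(N-1)n$. The block starting at $k$ is *calm* if

$$
\sum_{t<n}\|g_{k+t}\|^2\le n\epsilon^2\qquad\text{and}\qquad\sum_{t<n}\|b_{k+t}\|^2\le(\nu/100)^2 .
$$

It is *unlucky* if at least one of the following holds:

1. $\max_{t\le n}\big\|\sum_{j<t}w_{k+j}\big\|>n\epsilon$;
2. $\lambda_{\min}(\nabla^2f(x_k))\le-\gamma$ and $E_k$ occurs.

**Lemma 6.** *With probability at least $1-\delta$, some block is calm and not unlucky.*

**Proof.** Given $\mathcal F_k$, event 1 has probability at most $\sigma^2/(n\epsilon^2)\le1/400$, by Lemmas 2 and 3 and (a). Event 2 has probability at most $2/5$, by Theorem 5. So the block is unlucky with conditional probability at most $1/2$, and this event belongs to $\mathcal F_{k+n}$.

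Let $U$ be the number of unlucky blocks. Successive conditioning gives $\mathbb E\,3^U\le2^N$, and hence

$$
P(U\ge3N/4)\le\big(2\cdot3^{-3/4}\big)^N\le e^{-N/8}\le e^{-\iota}.
$$

On the event of Theorem 4, each of the two conditions for calmness fails in at most $N/8$ blocks. So with probability at least $1-3e^{-\iota}=1-\delta$, at least $3N/4$ blocks are calm and fewer than $3N/4$ are unlucky. ∎

**Proof of Theorem 1.** Take a block that is calm and not unlucky, and let $k$ be its first index. Since event 1 fails, (4), Cauchy–Schwarz and (a) give

$$
\|x_{k+t}-x_k\|\le h\Big(n\epsilon+\frac{\sqrt n\,\nu}{100}+n\epsilon\Big)\le3nh\epsilon=S\qquad(t\le n).
$$

Thus $E_k$ occurs. Since event 2 fails, $\lambda_{\min}(\nabla^2f(x_k))>-\gamma$.

By calmness, some index $t$ in the block has $\|\nabla f(x_t)\|\le\epsilon\le\epsilon_1$. At this index, Assumption 2 and (c) give

$$
\lambda_{\min}(\nabla^2f(x_t))\ge-\gamma-\rho S\ge-2\gamma\ge-\sqrt{\rho\epsilon_2}.
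$$

This is (2). ∎

## 5. Discussion

**Returning to a saddle point.** An asynchronous run may leave a saddle point and come back. This does not affect our proof. If a block leaves the ball of radius $S$ even once, then it is unlucky or it is not calm, wherever the iterate goes afterwards.

**The influence of $T$.** Take $r=200\sqrt d\,s$ and small $\epsilon_1=\epsilon_2$. Omitting logarithms and problem constants, (3) is

$$
d\,\epsilon_1^{-4}+dT^2\epsilon_1^{-5/2}.
$$

So delays up to order $\epsilon_1^{-3/4}$ do not change the rate.

For comparison, the proof of Lemma 11 in Wang et al. (2019) takes, in their notation, $K\ge100\,T_{\max}\Delta/(M\eta F_2)$. There $F_2=2r^2$ and $T_{\max}\ge1/(M\eta\sqrt{\rho\epsilon_2})$. Their final requirement $3F\le\epsilon_1^2$ forces $M\eta\le\epsilon_1^2/(600r^2LT)$. Their explicit budget is therefore at least of order $dT^2\epsilon_1^{-9/2}$, which dominates both terms above for $T\ge1$. Our first condition in (b) has the form of their condition (b) with an extra factor $d$, while our condition (a) has no factor $T$.

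**The logarithms.** The leading term in Remark 2.1 has no logarithm when $\epsilon_1\le\epsilon_2/(1200\ell^2)$. When $\epsilon_1=\epsilon_2$ it carries a factor $\ell^8$. We do not claim that this power, or the dependence of $\ell$ on $\epsilon_2$, is optimal. However, any bound $O(d/\epsilon^4)$ for Algorithm 1 with $r\ge\sqrt d\,s$ must hide a logarithm, even without delay.

**Proposition 7.** *For $x=(p,q)\in\mathbb R\times\mathbb R^{d-1}$ let $f(x)=\cos p+\frac12\|q\|^2$. Take $x_0=0$, $T=0$ and exact gradients, so that Assumptions 1–3 hold with $L=\rho=s=1$, and $\Delta=2$. Let $\epsilon_1=\epsilon_2=1/4$. As $d\to\infty$, the probability that (2) holds for some $t\le(d\ln d)/20$ tends to zero, uniformly over $\eta>0$ and $r\ge\sqrt d$.*

## 6. Conclusion

Second order convergence of perturbed ASGD follows from a descent inequality, a bound on a one-dimensional Gaussian density, and a count of blocks. Asynchrony enters only through (5). The same proof therefore applies to any iteration of the form (4) that has the same noise and whose bias satisfies (5).

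## Appendix A. Verification of Conditions (a)–(d)

We use $hL=Q/n$, $nh\gamma=\ell$, $Q\ge\ell\ge100$ and $\epsilon\le r\le\sigma$.

**(a)** All three inequalities follow from $n\ge400Q\sigma^2/\epsilon^2$ and $\epsilon\le\sigma$.

**(b)** We have $nd(hLT)^2=dT^2Q^2/n\le10^{-7}$. Hence $(hLT)^2\le10^{-7}/n\le hL/2$.

**(c)** We have $nh\rho S=3\ell^2\rho\epsilon/\gamma^2\le1/100$. Hence $\rho S\le\gamma/(100\ell)\le\gamma$.

**(d)** After squaring, the claim is

$$
9\cdot10^4\,d\,n\epsilon^2/r^2\le(1+h\gamma)^{n-1}.
$$

Put $B=d(T+1)L/\gamma$, so that $2^{\ell/2}=2^{50}B^2$. Since

$$
n\epsilon^2/r^2\le3600Q+10^7dT^2Q^2+1\le10^7d(T+1)^2Q^2,
$$

the left side is at most $10^{12}B^2\ell^2$. For the right side, use $1+z\ge2^z$ on $[0,1]$ and $2^{\ell/2}\ge\ell^2$:

$$
(1+h\gamma)^{n-1}\ge2^{\ell-1}=2^{49}B^2\,2^{\ell/2}\ge10^{12}B^2\ell^2. \qquad∎
$$

## Appendix B. Proof of Proposition 7

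Let $d\ge4$ and $K_0=\lfloor(d\ln d)/20\rfloor$, and note that $\nu\ge1$. Write $x_t=(p_t,q_t)$. Condition (2) requires both $|p_t|\ge1$ and $\|q_t\|\le1/4$. We have

$$
q_t\sim N(0,V_tI),\qquad V_t=h^2\nu^2\sum_{j<t}(1-h)^{2j}.
$$

Let $k\le K_0$ be the largest index with $V_k\le1/d$. For $k<t\le K_0$,

$$
P(\|q_t\|\le1/4)\le P(\chi^2_{d-1}\le d/16)\le e^{d/16}\,3^{-(d-1)/2}.
$$

The sum of these probabilities tends to zero.

It remains to treat $t\le k$. Since $p_0=0$, we may assume $k\ge1$. Then $h\le\sqrt{V_1}\le1/2$, so $e^{-2h}\le1-h\le e^{-h}$, and

$$
\frac1d\ge V_k\ge\max\Big\{\frac h2\big(1-e^{-2hk}\big),\ h^2\nu^2k\,e^{-4hk}\Big\}.
$$

The first lower bound shows that $hk\le1$ or $h\le3/d$. In either case $hk\le\max\{1,\frac3{20}\ln d\}$.

Now $p_{t+1}=p_t+h\sin p_t-h\alpha_t$, where the $\alpha_t\sim N(0,\nu^2)$ are independent. Since $|\sin p|\le|p|$, the discrete Gronwall inequality gives

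$$
\max_{t\le k}|p_t|\le e^{hk}\max_{t\le k}\Big|h\sum_{j<t}\alpha_j\Big| .
$$

By Lemma 3 and the second lower bound on $V_k$,

$$
P\Big(\max_{t\le k}|p_t|\ge1\Big)\le e^{2hk}h^2\nu^2k\le\frac{e^{6hk}}d\le\frac{\max\{e^6,d^{9/10}\}}d\longrightarrow0. \qquad∎
$$
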